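# A Rounding Approach for Highly Fault-Tolerant Connected Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the strength of the vertex-cut formulation for minimum-weight $k$-connected $d$-dominating sets in $n$-vertex graphs when the fault-tolerance $k$ is large. Fix $\varepsilon>0$. If $d=k$ and vertices may be selected repeatedly, the LP relaxation can be rounded in randomized polynomial time within a factor $2+\varepsilon+O(\log n/k)$. The constant 2 is optimal for this problem: the worst-case integrality gap tends to 2 whenever $\log n\ll k\ll\sqrt n$, and approximation within $2-\varepsilon$ is NP-hard even when $k=\Omega(\sqrt n)$. If each vertex may be selected only once and $d\ge k\ge c(\varepsilon)\log^2 n$, the same approach gives a $(1-\varepsilon)k$-connected $(1-\varepsilon)d$-dominating set whose weight is $O(\varepsilon^{-3})$ times the LP bound. Previous ratios for general graphs grew with $n$ in both settings. The main tool is a decomposition of any fractional solution into stars that can be sampled independently.

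## 1 Introduction

A wireless ad-hoc network has no fixed infrastructure, so routing is usually delegated to a virtual backbone, modeled as a connected dominating set (CDS). When the backbone must survive failures, one asks for a $k$-connected $d$-dominating set ($k$-$d$-CDS). This is a set $S$ that induces a $k$-connected subgraph and contains at least $d$ neighbors of every vertex outside $S$.

Buchanan et al. (2015) gave the following formulation for $d\ge k$, which we state with vertex weights $w\ge0$.

$$\min\ \sum_{v\in V}w_vx_v \tag{1}$$
$$\sum_{v\in C}x_v\ge k\quad\text{for every vertex-cut } C \tag{2}$$
$$(d-k)x_v+\sum_{u\in N(v)}x_u\ge d\quad \forall v\in V \tag{3}$$
$$x_v\in\{0,1\}\quad\forall v\in V \tag{4}$$

In their experiments with $k=d\ge2$, connectivity was almost free. The optimum nearly always equaled that of the problem with domination constraints alone. This suggests two questions. How strong is the relaxation when $k$ is large, and what does connectivity cost in the worst case?

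For domination alone the answer is simple. Once $k\gg\log n$, independent rounding satisfies every constraint up to a factor $1-\varepsilon$ at no expected extra cost. Connectivity behaves differently. Join two $K$-vertex cliques by a perfect matching, and let $x_v=k/K$ for all $v$. This point satisfies (2), yet independent rounding keeps only $k^2/K$ matching edges in expectation.

We show that a small amount of dependence repairs this in every graph. The repair doubles the cost, and this factor cannot be avoided.

### 1.1 Notation and terminology

Throughout, $G=(V,E)$ is simple and connected, with $n\ge2$ vertices, and $N(v)$ is the open neighborhood of $v$. We write $x(A)=\sum_{v\in A}x_v$ and $w\cdot x=\sum_v w_vx_v$.

We use the conventions of Buchanan et al. (2015). A $k$-connected graph has more than $k$ vertices. A set $C$ is a *vertex-cut* if $G-C$ is disconnected or has at most one vertex. In particular, every $N(v)$ is a vertex-cut.

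We also use three of their results (their Theorem 1 and Propositions 1 and 3). For $d\ge k$, the solutions of (2)–(4) are exactly the $k$-$d$-CDSs, and every superset of a $k$-$d$-CDS is a $k$-$d$-CDS. Moreover, the inequalities (2) can be separated in polynomial time. Let $\mathrm{LP}_{k,d}$ be the optimum of (1)–(3) over $[0,1]^V$.

**Definition 1** ($k$-cover). *For real $k>0$, a vector $x\in\mathbb R_+^V$ is a $k$-cover if $x(C)\ge k$ for every vertex-cut $C$. The minimum weight of a $k$-cover is $\tau_k^*$, and the minimum weight of an integer $k$-cover is $\tau_k$.*

Clearly $\tau_k^*=k\tau_1^*$. An integer $k$-cover $z$ is a backbone with $z_v$ devices at site $v$. If fewer than $k$ devices fail, the sites that remain occupied form a CDS. The 0-1 $k$-covers are the $k$-$k$-CDSs.

### 1.2 Existing approximation results for $k$-$d$-CDS

For $k=d=1$, the vertex-cut relaxation has integrality gap $\Theta(\log n)$ (Censor-Hillel et al. 2014, Ene et al. 2013). Repeating one CDS $k$ times therefore gives $\tau_k=O(\log n)\tau_k^*$. For the weighted problem with $d\ge k$ in general graphs, the best published ratio that we know is $O(k\log n)$, due to Nutov (2019). Zhang et al. (2018) treat unit weights, and Fukunaga (2018) treats unit disk graphs.

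More is known when the costs are on edges. Independent edge sampling nearly preserves edge-connectivity when $k\gg\log n$ (Karger 1999), and the $k$-edge-connected spanning multi-subgraph problem has ratio $1+O(1/k)$ (Hershkowitz et al. 2024). Belgi and Nutov (2026) give a constant ratio for $k$-vertex-connected spanning subgraphs.

For vertices, Censor-Hillel et al. (2017) show that sampling a $K$-connected graph independently at rate $p=\Omega(\sqrt{\log n/K})$ leaves connectivity $\Omega(Kp^2)$. They also show that this is tight for independent sampling.

### 1.3 Our contributions

In Section 2, we decompose a fractional $k$-cover into stars. In Section 3, we show that sampling these stars nearly preserves all vertex-cut inequalities. Section 4 draws three conclusions, in which $c$ depends only on $\varepsilon$.

- For $d\ge k\ge c\ln^2n$, one can find a $\lceil(1-\varepsilon)k\rceil$-$\lceil(1-\varepsilon)d\rceil$-CDS of weight $O(\varepsilon^{-3})\mathrm{LP}_{k,d}$ (Theorem 3).
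- For every $k$, one can find an integer $k$-cover of weight at most $(2+\varepsilon+c\ln n/k)\tau_k^*$ (Theorem 4).
- If $k\ge c\ln^2 n$ and a $k$-cover $x$ has all entries at most $1/c$, then $(2+\varepsilon)x$ lies in the $k$-$k$-CDS polytope (Corollary 1).

Section 4.1 shows that the constant 2 in the last two statements is optimal. It also shows that approximating $\tau_k$ within $2-\varepsilon$ is NP-hard, even for $k=\Omega(\sqrt n)$. Thus, unless P = NP, no polynomial-time lower bound on $\tau_k$ has a better asymptotic guarantee over the range $k\gg\log n$ than the vertex-cut relaxation.

## 2 Properties of fractional $k$-covers

In Sections 2 and 3, $\varepsilon\le1/20$ is the reciprocal of an integer. Until Theorem 2, $k$ is a positive integer and $x\in[0,1]^V$ is a $k$-cover whose entries are multiples of $1/n$. Note that $k\le x(V)\le n$. Set
$$\delta=\varepsilon^5/600,\qquad \kappa=(1-\varepsilon)k,\qquad L=n^2k/\varepsilon .$$

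Replace each vertex $v$ by $Lx_v$ *copies*, and join two copies whenever their vertices are adjacent. Call the resulting graph $\tilde G$, and let $\tilde A$ be the set of copies of the vertices in $A$.

A *pair* $X=(A,B)$ consists of two disjoint subsets of $V$. Its *boundary* is $Z=V\setminus(A\cup B)$, and its *reverse* is $\bar X=(B,A)$. Pairs form a lattice under
$$X\wedge X'=(A\cap A',B\cup B'),\qquad X\vee X'=(A\cup A',B\cap B').$$

For $F\subseteq E(\tilde G)$, let $\nu_F(X)$ be the size of a largest matching in $F$ between $\tilde A$ and $\tilde B$. Define
$$\sigma(X)=2x(A)+x(Z),\qquad e(X)=\sum_{u\in A}x_u\,x(N(u)\cap B),$$
$$f_F(X)=x(Z)+\frac{e(X)}{\delta k}+\frac{\nu_F(X)}{L}.$$

The first two terms of $f_F$ measure connections that survive independent rounding. The third measures connections whose ends must be selected together.

Both $Lf_F(X)$ and $L\kappa$ are integers, and $f_F(\bar X)=f_F(X)$. The function $\sigma$ is modular, and it satisfies $\sigma(X)\ge x(V\setminus B)$ and $\sigma(X)+\sigma(\bar X)=2x(V)$.

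**Definition 2.** *A pair $X$ is balanced if $\sigma(X)\ge\kappa$ and $\sigma(\bar X)\ge\kappa$. The set $F$ is sufficient if $f_F(X)\ge\kappa$ for every balanced pair. If $F$ is not sufficient, a pair minimizing $f_F$ among the balanced pairs is critical for $F$.*

A *witness* for $X$ and $F$ consists of sets $P\subseteq\tilde A$ and $Q\subseteq\tilde B$ with no edge of $F$ between them. By König's theorem,
$$f_F(X)=\frac{e(X)}{\delta k}+\frac1L\min\left\{|\tilde V|-|P|-|Q| : (P,Q)\text{ is a witness}\right\}. \tag{5}$$

**Lemma 1.** *For every $F$, the following hold.*

1. *The functions $e$ and $f_F$ are submodular.*
2. *If $X$ is balanced and $f_F(X)<\kappa$, then $x(V\setminus A)$ and $x(V\setminus B)$ exceed $(1-2\delta)k$.*
3. *If $X$ is critical, then $x(N(a)\cap B)\le\delta k$ for every $a\in A$ with $x_a>0$. The same holds with $A$ and $B$ exchanged.*

*Proof.* For fixed $u,v$, the indicator of "$u\in A$ and $v\in B$" is submodular, and hence so is $e$. If $(P,Q)$ and $(P',Q')$ are witnesses for $X$ and $X'$, then $(P\cap P',Q\cup Q')$ and $(P\cup P',Q\cap Q')$ are witnesses for $X\wedge X'$ and $X\vee X'$. Point 1 now follows from (5).

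Suppose that $x(V\setminus B)\le(1-2\delta)k$. Since $x(N(u))\ge k$, every $u\in A$ has $x(N(u)\cap B)\ge2\delta k$. Thus $f_F(X)\ge x(Z)+2x(A)=\sigma(X)$. By symmetry, this proves point 2.

For point 3, move $a$ from $A$ to the boundary. The pair stays balanced by point 2, and $f_F$ increases by at most $x_a\bigl(1-x(N(a)\cap B)/(\delta k)\bigr)$. This quantity is nonnegative because $X$ is critical. □

**Lemma 2.** *The set $F=E(\tilde G)$ is sufficient.*

*Proof.* Suppose that $X$ is balanced and $f_F(X)<\kappa$. Take a minimum vertex cover of the edges between $\tilde A$ and $\tilde B$. Let $W\subseteq A\cup B$ consist of the vertices all of whose copies lie in this cover.

No edge of $G$ joins $A\setminus W$ to $B\setminus W$, and $x(Z\cup W)\le f_F(X)<\kappa$. By Lemma 1(2), the sets $A\setminus W$ and $B\setminus W$ are nonempty. Hence $Z\cup W$ is a vertex-cut with $x(Z\cup W)<k$, a contradiction. □

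The next theorem is modeled on the result of Mader (1972) that, in a minimally $k$-connected graph, the vertices of degree greater than $k$ induce a forest. Here the term $e(X)$ removes the need for a degree condition.

**Theorem 1** (Star decomposition). *The edges of an inclusion-wise minimal sufficient set $F$ can be oriented so that at most one edge enters each copy.*

*Proof.* For each $g\in F$, choose a pair $X_g$ that is critical for $F-g$. By reversing it if necessary, assume that $\sigma(X_g)\le x(V)$. Integrality gives $f_{F-g}(X_g)\le\kappa-1/L$.

Let $(P_g,Q_g)$ attain the minimum in (5) for $X_g$ and $F-g$. Since $F$ is sufficient, $g$ joins $P_g$ to $Q_g$, and it is the only edge of $F$ that does so. Orient $g$ toward its end in $P_g$.

Suppose that distinct edges $g,g'$ enter the same copy $q$ of a vertex $a$. Denote their pairs by $X,X'$ and their witnesses by $(P,Q),(P',Q')$. Since $q\in P\cap P'$, the other end of $g$ is not in $Q'$, and the other end of $g'$ is not in $Q$. Consequently,
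$$\bigl((P\cap P')-q,\ Q\cup Q'\bigr)\quad\text{and}\quad\bigl(P\cup P',\ Q\cap Q'\bigr)$$
are witnesses for $X\wedge X'$ and $X\vee X'$ with respect to all of $F$. By (5) and the submodularity of $e$,
$$f_F(X\wedge X')+f_F(X\vee X')\le2(\kappa-1/L)+1/L<2\kappa .$$

This contradicts sufficiency once both pairs are shown to be balanced. By Lemma 1(3),
$$\sigma(X\wedge X')\ge x\bigl(N(a)\setminus(B\cup B')\bigr)\ge(1-2\delta)k\ge\kappa .$$
Modularity then gives
$$\kappa\le\sigma(X\wedge X')\le\sigma(X\vee X')=\sigma(X)+\sigma(X')-\sigma(X\wedge X')\le2x(V)-\kappa ,$$
so both pairs are balanced. □

### 2.1 Finding the decomposition

Sufficiency is preserved by adding edges. A minimal sufficient set can therefore be found by one pass of deletions, given a test for sufficiency.

We identify a pair with the set $(A\times\{1\})\cup((V\setminus B)\times\{2\})$. The pairs then form a ring family, over which submodular functions can be minimized in polynomial time (Schrijver 2000). The balanced pairs do not form such a family, so an additional argument is needed.

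**Proposition 1.** *Whether $F$ is sufficient can be decided in polynomial time.*

*Proof.* We build a list of sets $W$ with $x(W)\ge\kappa$. For all $a,b\in V$ and every multiple $s$ of $1/n$ in $[\kappa,2n]$, find a pair $Y=(A_Y,B_Y)$ minimizing the submodular function
$$\phi(Y)=f_F(Y)+\frac8\varepsilon\Bigl(x(N(a)\cap B_Y)+x(N(b)\cap A_Y)\Bigr)+\frac{\varepsilon k}{4s}\,\sigma(Y).$$
Let $\rho=100\delta/\varepsilon^3=\varepsilon^2/6$, and put
$$W=\{v: x_v>0,\ x(N(v)\cap A_Y)>\rho k\}.$$
Add $W$ to the list if $x(W)\ge\kappa$.

Claim: for every critical pair $X=(A,B)$, some listed set avoids $B$.

The claim applies to $\bar X$ as well. Conversely, a pair is balanced if $B$ avoids a listed set $W$ and $A$ avoids a listed set $W'$. It therefore suffices to minimize $f_F$ over this ring family for every choice of $W,W'$.

We now prove the claim. Lemma 1(2) and $x(Z)<\kappa$ give $x(A),x(B)\ge\varepsilon k/2$. Take $s=\sigma(X)$, so that $s\le3x(A)/\varepsilon$. Since $e(X)\le\delta k^2$, we can choose $a\in A$ with $x_a>0$ and
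$$x(N(a)\cap B)\le\delta k^2/x(A).$$
Choose any $b\in B$ with $x_b>0$. By Lemma 1(3),
$$\phi(Y)\le\phi(X)\le\kappa+16\delta k/\varepsilon+\varepsilon k/4\le(1-\varepsilon/2)k .$$
Thus $x(N(a)\cap B_Y)$ and $x(N(b)\cap A_Y)$ are at most $\varepsilon k/8$, and the boundary $Z_Y$ satisfies $x(Z_Y)\le(1-\varepsilon/2)k$. Since $x(N(a))\ge k$, it follows that $x(A_Y)\ge\varepsilon k/4$.

The pair $X\vee Y$ is balanced, because $\sigma(X\vee Y)\ge\sigma(X)$ and $x(N(b)\setminus(A\cup A_Y))\ge\kappa$. Hence $f_F(X\vee Y)\ge f_F(X)$, and submodularity gives $f_F(X\wedge Y)\le f_F(Y)$. The inequality $\phi(Y)\le\phi(X\wedge Y)$ now yields
$$x(A_Y\setminus A)\le\sigma(Y)-\sigma(X\wedge Y)\le\frac{32s}{\varepsilon^2k}\,x(N(a)\cap B)\le\frac{96\delta k}{\varepsilon^3}.$$
Together with Lemma 1(3), this shows that $W\cap B=\emptyset$.

Finally, treating the vertices inside and outside $B_Y$ separately gives
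$$\sum_{u\in A_Y}x_u\,x(N(u)\setminus W)=\sum_{v\notin W}x_v\,x(N(v)\cap A_Y)\le\delta k^2+\rho k\bigl(k+x(A_Y)\bigr).$$
So some $u\in A_Y$ has $x(N(u)\setminus W)\le(4\delta/\varepsilon+4\rho/\varepsilon+\rho)k\le\varepsilon k$. Hence $x(W)\ge\kappa$, and $W$ is listed. □

## 3 Rounding the vertex-cut relaxation

Fix $F$ and its orientation as in Theorem 1. For a copy $q$, let $v(q)$ be its vertex. Let $\mathrm{ch}(q)\subseteq N(v(q))$ be the set of vertices having a copy that is entered by an edge from $q$. The *star* of $q$ is $\{v(q)\}\cup\mathrm{ch}(q)$. By Theorem 1,
$$\text{each vertex }y\text{ lies in }\mathrm{ch}(q)\text{ for at most }Lx_y\text{ copies }q. \tag{6}$$

> **Data**: a $k$-cover $x\in[0,1]^V$ and a positive integer $\lambda$
> **Result**: a random set $S\subseteq V$
> 1. Round $x$ down to multiples of $1/n$, and replace $k$ by $\lfloor k\rfloor-1$.
> 2. Compute a minimal sufficient set $F$. Orient it with in-degrees at most one, by matching each edge to one of its ends.
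> 3. Create $\lambda$ *slots* for each vertex $v$. Independently, fill each slot of $v$ with probability $x_v$, using a uniformly random copy of $v$.
> 4. **return** the union $S$ of the stars of the copies in the filled slots.

Algorithm 1: Rounding a $k$-cover by sampling stars

Step 1 establishes the assumptions of Section 2. Each slot of $v$ holds a given copy of $v$ with probability $1/L$, so (6) gives $\Pr(v\in S)\le2\lambda x_v$. We call the contents of the slots the *sample*, and we analyze two settings:

- **Many slots**: $\lambda=\varepsilon^{-3}$. Here put $h=(1+\varepsilon)\lambda$.
- **One slot**: $\lambda=1$ and $x_v\le\varepsilon$ for all $v$. Here put $h=1$.

There are too many vertex-cuts for a union bound. Instead, we grow a set $R\subseteq S$ at random and examine only the cuts that it encounters. Merging the components of a dominating set along short paths follows Censor-Hillel et al. (2014). Arguments that pass to a sparser sample to prove high connectivity appear in Censor-Hillel et al. (2017) and Christoph et al. (2026).

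### 3.1 Connectors

For $R\subseteq V$, let $\omega(R)$ be the number of vertices of $G$ with no neighbor in $R$. We define the *targets* of $R$ and a potential $\Phi(R)$ in three cases.

- If $\omega(R)>0$, the targets are the vertices with no neighbor in $R$, and $\Phi(R)=3n(\omega(R)+1)$.
- If $\omega(R)=0$ and $G[R]$ is disconnected, the targets are the components $D$ of $G[R]$. Let $Z_D$ be the set of vertices with a neighbor in $D$ and a neighbor in $R\setminus D$. Put
$$\Phi(R)=\sum_D\left(3-\min\left\{1,\frac{x(Z_D)}{2k}\right\}\right).$$
- Otherwise $R$ is a CDS. It has no targets, and $\Phi(R)=0$.

A *connector* consists of a copy $q$, a *gain* in $(0,1]$, and one or two *involved* vertices. These are $v(q)$ and possibly one vertex of $\mathrm{ch}(q)$.

**Lemma 3.** *Suppose that $R$ has $m\ge1$ targets. Each target $t$ has a family $\mathcal K(R,t)$ of connectors, with distinct copies, such that the following hold.*

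1. *The total gain of $\mathcal K(R,t)$ is at least $(1-2\varepsilon)kL$, and $v(q)\notin R$ for each of its copies $q$.*
2. *Each vertex $y$ is involved in at most $Lx_y$ members of $\mathcal K(R,t)$.*
3. *Let $R'\supseteq R$. Let $g_t$ be the largest gain of a member of $\mathcal K(R,t)$ whose involved vertices lie in $R'$, or zero if there is none. Then*
$$\Phi(R')\le\Bigl(1-\frac{\varepsilon\delta}{6m}\sum_tg_t\Bigr)\Phi(R).$$

*Proof.* Unless stated otherwise, a connector involves only $v(q)$.

First suppose that $\omega(R)>0$. For a target $t$, take all copies of vertices in $N(t)$, each with gain 1. Points 1 and 2 are immediate. We have $\Phi(R')\le3n(\omega(R')+1)$ in all cases, so the potential drops by at least $3n\sum_tg_t$. Point 3 follows because $\Phi(R)\le6nm$.

Now let the target be a component $D$. Partition $V\setminus Z_D$ into the set $A$ of vertices with a neighbor in $D$ and the set $B$ of vertices with a neighbor in $R\setminus D$. Then $D\subseteq A$ and $R\setminus D\subseteq B$. No edge between $A$ and $B$ has an end in $R$.

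Take all copies of vertices in $Z_D$, each with gain 1. If $x(Z_D)\ge k$, this completes the family. Otherwise, write $b(u)=x(N(u)\cap B)$ for $u\in A$, and let $H=\{u\in A:b(u)\ge\varepsilon\delta k\}$. The pair $X=(A\setminus H,B)$ is balanced, since each of $V\setminus A$ and $V\setminus B$ contains the neighborhood of a vertex of $R$. Let $\Pi\subseteq F$ be a matching that attains $\nu_F(X)$, and add two kinds of connectors.

- For each edge of $\Pi$, take its tail, with gain 1. This connector involves the vertices of both ends of the edge.
- For each $u\in A$ with $b(u)>0$, take every copy of $u$ not covered by $\Pi$, with gain $\min\{1,b(u)/(\varepsilon\delta k)\}$.

Each copy covered by $\Pi$ on the side $A\setminus H$ contributes less than $\varepsilon$ to $Le(X)/(\delta k)$. The total gain is therefore at least
$$Lx(Z_D\cup H)+|\Pi|+\frac{Le(X)}{\delta k}-\varepsilon|\Pi|\ \ge\ (1-\varepsilon)Lf_F(X)\ \ge\ (1-2\varepsilon)kL .$$
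This proves point 1. Point 2 holds because no copy is used twice, even when the heads of $\Pi$ are counted.

For point 3, we may assume that $G[R']$ is disconnected, since otherwise $\Phi(R')=0$. Each component $D'$ of $G[R']$ contains a component of $G[R]$. If it contains $j\ge2$ of them, their contribution to the potential drops by at least $2j-3\ge j/2$.

If $D'$ contains just one component $D$, then $Z_{D'}\supseteq Z_D$. Suppose that $g_D>0$. The connector attaining $g_D$ is of the last kind, because the others would join $D$ to another component. Its vertex $u$ lies in $D'$, so $N(u)\cap B\subseteq Z_{D'}\setminus Z_D$. As $x(Z_D)<k$, the contribution of $D$ drops by at least
$$\min\{k,b(u)\}/(2k)\ge\varepsilon\delta g_D/2 .$$
The total drop is thus at least $(\varepsilon\delta/2)\sum_Dg_D$. Point 3 follows because $\Phi(R)\le3m$. □

Fix these families for every $R$. A filled slot *carries* a connector if it holds that connector's copy.

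**Definition 3.** *A sample is rich for $R$ if, for every target $t$, there is a set of slots carrying members of $\mathcal K(R,t)$ that has total gain at least $(1-6\varepsilon)\lambda k$ and involves each vertex at most $h$ times.*

We need the following inequality of Boucheron et al. (2000). Let $Y\ge0$ be a function of independent random variables, and let $Y_i$ be a function of all but the $i$th. If $0\le Y-Y_i\le1$ for all $i$ and $\sum_i(Y-Y_i)\le Y$, then
$$\Pr\bigl(Y\le(1-\varepsilon)\mathbb EY\bigr)\le\exp(-\varepsilon^2\,\mathbb EY/2). \tag{7}$$

**Lemma 4.** *Fix $R$. Suppose that the slots of the vertices outside $R$ are filled independently, and that each holds each copy of its vertex with probability between $(1-\varepsilon)/L$ and $1/L$. Then, in either setting, the sample fails to be rich for $R$ with probability at most $ne^{-\varepsilon^2k/4}$.*

*Proof.* Fix a target $t$. Let $Y$ be the largest total gain of a set of slots that carry members of $\mathcal K(R,t)$ and involve each vertex at most $h$ times.

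Condition on a given slot carrying a given connector, and let $y$ be an involved vertex. The number of other slots whose connectors involve $y$ is a sum of independent indicators. Its mean is at most $\lambda x_y$ by Lemma 3(2). It reaches $h$ with probability at most $\varepsilon$, by Markov's inequality with one slot and by Chebyshev's inequality with many slots.

Discard a slot if this happens for one of its involved vertices. The remaining slots involve each vertex at most $h$ times, so
$$\mathbb EY\ge(1-\varepsilon)(1-2\varepsilon)^2\lambda k\ge(1-5\varepsilon)\lambda k .$$

Let $Y_i$ be the optimum when slot $i$ is omitted. Then $Y-Y_i$ is nonnegative and at most the gain that slot $i$ contributes to a fixed optimal set. Hence (7) applies. A union bound over at most $n$ targets finishes the proof. □

### 3.2 Preserving all vertex-cuts

The *load* of a vertex $y$ is the number of slots holding a copy $q$ with $y\in\mathrm{ch}(q)$.

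**Lemma 5.** *There is $c_0=c_0(\varepsilon)$ such that the following holds in either setting. Let $M\ge1$ and $k\ge c_0M\ln n$. Call a sample bad if all loads are at most $M$ and $|S\cap C|\le(1-9\varepsilon)k$ for some vertex-cut $C$. Then the sample is bad with probability at most $n^{-2}$.*

*Proof.* Put
$$T=2\lambda n,\qquad\theta=\frac{\varepsilon^2}{32\lambda},\qquad p=\frac\theta T,\qquad r=\frac{\varepsilon}{2M}.$$
After drawing the sample, run the following process for $T$ steps, starting with $R_0=\emptyset$. In each step, every filled slot *fires* independently with probability $p$. A firing slot with copy $q$ adds $v(q)$, and it adds each vertex of $\mathrm{ch}(q)$ independently with probability $r$. Let $R_i$ be the set of vertices added in the first $i$ steps.

Let $\mathcal E$ be the event that the sample fails to be rich for one of $R_0,\dots,R_{T-1}$. We show that $\mathcal E$ is rare overall, but much less rare for a bad sample.

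Claim 1: $\Pr(\mathcal E)\le Tne^{-\varepsilon^2k/4}$.

Condition on the record of the first $i$ steps, meaning which slots fired, their copies, and the vertices they added. This determines $R_i$. The slots that have not fired remain independent, and they include all slots of vertices outside $R_i$. With $\pi=(1-p)^i\ge1-\varepsilon$, such a slot of $v$ holds each copy of $v$ with probability
$$\frac1L\cdot\frac{\pi}{1-x_v+x_v\pi}\in\left[\frac{1-\varepsilon}L,\frac1L\right].$$
Apply Lemma 4 and sum over $i$.

Claim 2: given any bad sample, $\mathcal E$ has probability at least $\frac12e^{-\varepsilon^2k/8}$.

Fix the sample and a vertex-cut $C$ showing that it is bad. Let $\mathcal A$ be the event that no vertex of $C$ is ever added. In a given step, a slot $s$ with copy $q$ adds a vertex of $C$ with some probability $pa_s$. Here $a_s=1$ if $v(q)\in C$, and $a_s\le r|\mathrm{ch}(q)\cap C|$ otherwise. Since $|S\cap C|\le k$, we have $\sum_sa_s\le\lambda k+rMk\le2\lambda k$. Therefore
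$$\Pr(\mathcal A)=\prod_s(1-pa_s)^T\ge e^{-4\theta\lambda k}=e^{-\varepsilon^2k/8}.$$

Now condition on $\mathcal A$. The outcomes for different slots and steps remain independent, and an outcome that adds no vertex of $C$ is at least as likely as before. No $R_i$ meets $C$, so no $R_i$ is a CDS.

Suppose that the sample is rich for $R_i$. Fix a target $t$, and take the slots given by Definition 3. Discard those whose connectors involve a vertex of $C$. There are at most $h|S\cap C|\le(1-8\varepsilon)\lambda k$ of these. Also discard those with $|\mathrm{ch}(q)\cap C|>M/\varepsilon$. By the bound on loads, there are at most $\varepsilon k$ of these. The remaining slots have total gain at least $\varepsilon k$.

For a remaining slot, consider the event that it is the only slot to fire in the next step, and that it adds its involved vertices and no vertex of $C$. This event has probability at least
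$$p\,r\,(1-r)^{M/\varepsilon}(1-p)^{\lambda n}\ge pr/4 .$$
These events are disjoint for different slots. Thus $\mathbb Eg_t\ge\varepsilon kpr/4$ in Lemma 3(3), applied with $R'=R_{i+1}$. Whenever the sample is rich for $R_i$, the next step therefore multiplies the potential by at most $1-\alpha/T$ in expectation, where
$$\alpha=\varepsilon^2\delta\theta rk/24 .$$

Apply this successively to $\Phi(R_i)$ times the indicator that the sample is rich for $R_0,\dots,R_{i-1}$. For large $c_0$, we obtain
$$\mathbb E\bigl[\Phi(R_T)\mathbf 1_{\mathcal E^c}\mid\mathcal A\bigr]\le3n(n+1)e^{-\alpha}\le\tfrac12 .$$
Since $\Phi(R_T)\ge1$ on $\mathcal A$, this gives $\Pr(\mathcal E\mid\mathcal A)\ge1/2$ and proves Claim 2.

By the two claims, the sample is bad with probability at most $2Tne^{-\varepsilon^2k/8}$. This is at most $n^{-2}$ for large $c_0$. □

**Theorem 2** (Rounding a $k$-cover). *For fixed $\varepsilon$, there is $c=c(\varepsilon)$ with the following property. Let $x\in[0,1]^V$ be any $k$-cover, and assume one of these conditions:*

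1. *$\lambda=\varepsilon^{-3}$ and $k\ge c\ln^2n$;*
2. *$\lambda=1$, $\max_vx_v\le\varepsilon$, and $k\ge c\ln^2n$;*
3. *$\lambda=1$, $\max_vx_v\le\min\{\varepsilon,n^{-1/4}\}$, and $k\ge c\ln n$.*

*Then Algorithm 1 runs in polynomial time, and $\Pr(v\in S)\le2\lambda x_v$ for every $v$. With probability at least $1-2n^{-2}$, every vertex-cut $C$ satisfies $|S\cap C|\ge(1-10\varepsilon)k$.*

*Proof.* The running time follows from Lemma 2 and Proposition 1. The bound on $\Pr(v\in S)$ was shown above.

By (6), the load of $y$ is a sum of independent indicators with mean at most $\lambda x_y$. It reaches an integer $M$ with probability at most $(\lambda x_y)^M/M!$. This is at most $n^{-3}$ for $M=\lceil12\lambda\ln n\rceil$ in the first two cases, and for $M=12$ in the third.

Now apply Lemma 5. Step 1 lowers $k$ by less than 2, and $(1-9\varepsilon)(k-2)\ge(1-10\varepsilon)k$ when $c$ is large. □

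## 4 Approximating the minimum $k$-$d$-CDS problem

In the next three results, $\varepsilon\in(0,1)$ is fixed, and Theorem 2 is applied with $\varepsilon'=1/\lceil50/\varepsilon\rceil$. Feasibility can be checked in polynomial time, so a trial with constant success probability can be repeated until it succeeds.

**Theorem 3** (Constant factor with slack). *There is $c=c(\varepsilon)$ such that, for any $k$-connected graph with weights $w\ge0$ and any integers $d\ge k\ge c\ln^2n$, a $\lceil(1-\varepsilon)k\rceil$-$\lceil(1-\varepsilon)d\rceil$-CDS of weight $O(\varepsilon^{-3})\,\mathrm{LP}_{k,d}$ can be found in expected polynomial time.*

*Proof.* Let $x$ be an optimal LP solution. Take the union of three sets: the output of Algorithm 1 under condition 1, the vertices with $x_v\ge\varepsilon'$, and a set containing each $v$ independently with probability $x_v$. The expected weight is $O(\varepsilon^{-3})\mathrm{LP}_{k,d}$.

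With probability at least $1-2n^{-2}$, the first set has at least $(1-\varepsilon)k$ vertices in every vertex-cut. By (3), each vertex outside the second set satisfies $x(N(v))\ge(1-\varepsilon')d$. By the Chernoff bound, all such vertices have at least $(1-\varepsilon)d$ neighbors in the third set with probability at least $1-n^{-2}$.

When both events occur, the union satisfies (2)–(4) with the reduced parameters. Its weight is at most twice its expectation with probability at least $1/2$, so the trial succeeds with constant probability. □

Some slack is needed for a constant factor. Adding $k-1$ universal vertices of weight zero reduces the weighted CDS problem to the weighted $k$-$k$-CDS problem, and the former is as hard to approximate as set cover (Guha and Khuller 1998). No slack is needed when vertices may be repeated.

**Theorem 4** (Factor two with repetition). *There is $c=c(\varepsilon)$ such that, for every connected graph, all weights $w\ge0$, and every positive integer $k$, an integer $k$-cover of weight at most*
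$$\left(2+\varepsilon+\frac{c\ln n}{k}\right)\tau_k^*$$
*can be found in expected polynomial time.*

*Proof.* Let $y\in[0,1]^V$ be a minimum-weight 1-cover. If $k\ge n/\varepsilon$, return $\lfloor(k+n)y\rfloor$. This is a $k$-cover of weight at most $(1+\varepsilon)\tau^*_k$.

Otherwise, for a large constant $c_1$, put
$$\ell=\frac{k+\lceil c_1\ln n\rceil}{1-10\varepsilon'},\qquad m=\lceil \ell n/\varepsilon'\rceil^2 .$$
Form $G'$ by replacing each vertex with $m$ pairwise nonadjacent twins. Its size is polynomial in $n$.

The twins of a vertex-cut of $G$ form a vertex-cut of $G'$. Conversely, let $C'$ be a vertex-cut of $G'$, and let $C$ consist of the vertices all of whose twins lie in $C'$. Then $C$ is a vertex-cut of $G$, since otherwise $G'-C'$ would be connected and nontrivial.

Assigning $\ell y_v/m$ to each twin of $v$ therefore gives an $\ell$-cover of $G'$. Its entries are at most $m^{-1/2}\le\min\{\varepsilon',(nm)^{-1/4}\}$. Since $\ln(nm)=O(\ln n+\ln\ell)$, condition 3 of Theorem 2 holds when $c_1$ is large.

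Run Algorithm 1 on $G'$, and let $z_v$ be the number of selected twins of $v$. Then $z$ is a $k$-cover, except with probability at most $2(nm)^{-2}\le\varepsilon'/4$. Its expected weight is at most $2\ell\tau_1^*$. By Markov's inequality, with probability at least $\varepsilon'/2$,
$$w\cdot z\le2(1+\varepsilon')\ell\tau_1^*\le(2+\varepsilon)\bigl(k+\lceil c_1\ln n\rceil\bigr)\tau_1^* .$$
The result follows from $\tau_k^*=k\tau_1^*$. □

The factor 2 also holds without repetition when the fractional solution has small entries.

**Corollary 1.** *There is $c=c(\varepsilon)$ such that the following holds. Let $k\ge c\ln^2n$ be an integer, and let $x$ be a $k$-cover with all entries at most $1/c$. Then there is a random $k$-$k$-CDS $S$ with $\Pr(v\in S)\le(2+\varepsilon)x_v$ for every $v$. Hence $(2+\varepsilon)x$ lies in the convex hull of the $k$-$k$-CDSs.*

*Proof.* Apply Theorem 2 under condition 2 to $x/(1-10\varepsilon')$, and condition on success. This divides the probability bounds by at least $1-2n^{-2}$, which is harmless because $n\ge k$ is large. The last statement follows from closure under supersets. □

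For example, if $G$ is $K$-connected with $K\ge ck$, we may take $x_v=k/K$. So when $p\to0$ and $Kp\gg\log^2n$, dependent sampling at rate $p$ retains connectivity $(1/2-o(1))Kp$. Independent sampling guarantees only order $Kp^2$.

### 4.1 The cost of connectivity

The term $\ln n/k$ in Theorem 4 is already forced by domination, as a standard set cover example shows. Take a clique on $2s$ vertices. For each $s$-subset, add a vertex adjacent to exactly that subset. With unit weights, $\tau_k^*\le2k$, whereas $\tau_k>s=\Omega(\log n)$.

The factor 2 comes from connectivity.

**Proposition 2.** *Let $0<\varepsilon<1/2$, and let $k$ and $K\ge k/\varepsilon^2$ be positive integers. There is a weighted $K$-connected graph on $K^2+K$ vertices with*
$$\tau_k^*\le\frac kK\,w(V)=(1+\varepsilon)kK\qquad\text{and}\qquad\tau_k\ge(2-2\varepsilon)kK .$$

*Proof.* Take vertices $v_j$ of weight $\varepsilon K$ and $u_{ij}$ of weight 1, for $1\le i,j\le K$. Make each *row* $\{u_{i1},\dots,u_{iK}\}$ a clique, and join $u_{ij}$ to $v_j$. Deleting fewer than $K$ vertices leaves intact some row and some *column* $\{v_j,u_{1j},\dots,u_{Kj}\}$. Their union is connected and dominating, so the graph is $K$-connected. This gives the first inequality.

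Let $z$ be an integer $k$-cover, and let $J=\{j:z(v_j)>0\}$. If $|J|\ge2k/\varepsilon$, then $w\cdot z\ge2kK$. Otherwise $|J|<2\varepsilon K$. For each $i$, the set
$$\{u_{ij}:j\in J\}\cup\{v_j:j\notin J\} \tag{8}$$
separates the rest of row $i$ from the other rows. Thus $\sum_i\sum_{j\in J}z(u_{ij})\ge kK$. For each $j\notin J$, the vertex-cut $N(v_j)$ requires $k$ further units. Hence $w\cdot z\ge kK+k(K-|J|)\ge(2-2\varepsilon)kK$. □

Thus the constant in Corollary 1 is optimal. Together with Theorem 4, the proposition shows that the largest ratio $\tau_k/\tau_k^*$ over graphs with at most $n$ vertices tends to 2 whenever $\log n\ll k\ll\sqrt n$.

One might hope to close this gap with further valid inequalities, such as the $r$-robust vertex-cut inequalities of Buchanan et al. (2015). The next theorem rules this out for every relaxation solvable in polynomial time, unless P = NP.

We reduce from Label Cover. An instance is a simple bipartite graph, regular on each side, with label sets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e=yy'$. A labeling satisfies $e$ if $\pi_e$ sends the label of $y$ to the label of $y'$. For every $\xi>0$, there are fixed label sets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\xi$ fraction of the edges (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). The covering gadget below is of the type introduced by Lund and Yannakakis (1994).

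**Theorem 5** (Hardness of beating two). *For every fixed rational $\varepsilon\in(0,1/5)$, it is NP-hard to distinguish the following cases, even when $k=\Omega(\sqrt n)$:*

1. *there is a $k$-$k$-CDS of weight at most $(1+\varepsilon)k^2$;*
2. *every integer $k$-cover has weight at least $(2-4\varepsilon)k^2$.*

*Proof.* Take a Label Cover instance with $\xi=\varepsilon^6/9$. Replace each vertex by as many twins as there are vertices on the opposite side. This preserves the optimal fraction of satisfied edges and makes the graph regular, with sides of equal size. Let $k$ be its number of vertices.

Let $I$ be the set of vertex-label pairs. An *element* is a pair $(e,H)$, where $e=yy'$ is an edge and $H\subseteq\Sigma'$. It is *covered* by $(y,a)$ if $\pi_e(a)\in H$, and by $(y',b)$ if $b\notin H$. Construct $G$ from the following parts.

- Create a clique of vertices $v_j$, $j\in I$, each of weight $\varepsilon k$.
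- For $i=1,\dots,k$, create a clique of vertices $u_{ij}$, $j\in I$, each of weight 1. Join $u_{ij}$ to $v_j$.
- For each element, create a vertex of weight $2k^2$. Join it to every $u_{ij}$ for which $j$ covers the element.

The label sets are fixed, so $n=O(k^2)$.

Suppose that the instance is satisfiable. The $k$ pairs $J\subseteq I$ of a satisfying labeling cover every element. Hence $S=\{v_j,u_{ij}:j\in J,\ 1\le i\le k\}$ is $k$-dominating. Deleting fewer than $k$ vertices from $S$ leaves some column $\{v_j,u_{1j},\dots,u_{kj}\}$ intact. This column is connected and dominates $S$. So $S$ is a $k$-$k$-CDS of weight $(1+\varepsilon)k^2$.

Now suppose that no labeling satisfies more than a $\xi$ fraction of the edges. A uniformly random labeling shows that $|\Sigma'|\ge1/\xi$, so $|I|>2k/\varepsilon$. Let $z$ be an integer $k$-cover of weight less than $2k^2$. Then $z$ vanishes on the element vertices, and $J=\{j:z(v_j)>0\}$ has fewer than $2k/\varepsilon$ members.

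Put $m_j=\frac1k\sum_iz(u_{ij})$ for $j\notin J$, and $m_j=0$ for $j\in J$. For each $i$, the set (8) together with all element vertices is a vertex-cut. Therefore
$$w\cdot z\ge k^2+k\sum_jm_j, \tag{9}$$
and in particular $\sum_jm_j\le k$. The neighborhood of an element vertex is also a vertex-cut, so
$$\sum_{j\text{ covers }(e,H)}m_j\ge1\quad\text{whenever no member of }J\text{ covers }(e,H). \tag{10}$$

Let $\mu_j=1$ for $j\in J$, and $\mu_j=m_j$ otherwise. Then $\sum_j\mu_j\le3k/\varepsilon$. Call a Label Cover vertex $y$ *heavy* if $\sum_a\mu_{(y,a)}>3/\varepsilon^2$. At most $\varepsilon k$ vertices are heavy, and they meet at most a $2\varepsilon$ fraction of the edges.

Independently give each other vertex $y$ the label $a$ with probability at least $\varepsilon^2\mu_{(y,a)}/3$. An edge $e=yy'$ with no heavy end is then satisfied with probability at least $\varepsilon^4\alpha_e/9$, where
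$$\alpha_e=\sum_{a\in\Sigma}\mu_{(y,a)}\,\mu_{(y',\pi_e(a))}.$$
By the choice of $\xi$, at least a $1-3\varepsilon$ fraction of all edges have $\alpha_e\le\varepsilon$.

Consider such an edge. Let $\Lambda$ and $\Lambda'$ be the sets of labels that $J$ assigns to $y$ and $y'$. Since $\alpha_e<1$, the sets $\pi_e(\Lambda)$ and $\Lambda'$ are disjoint. So $J$ covers neither $(e,\Lambda')$ nor $(e,\Sigma'\setminus\pi_e(\Lambda))$.

For the first of these elements, the labels of $y$ contribute at most $\alpha_e$ to (10). For the second, the labels of $y'$ contribute at most $\alpha_e$. Hence
$$\sum_bm_{(y',b)}\ge1-\varepsilon\qquad\text{and}\qquad\sum_am_{(y,a)}\ge1-\varepsilon .$$
By regularity, at least $(1-3\varepsilon)k$ vertices are ends of such edges. Thus $\sum_jm_j\ge(1-4\varepsilon)k$, and (9) gives $w\cdot z\ge(2-4\varepsilon)k^2$. □

## 5 Conclusion

The logarithmic gap of the vertex-cut formulation disappears at high fault-tolerance, provided that vertices may be repeated or a small fraction of the fault-tolerance may be given up. With repetition and $k\gg\log n$, the relaxation is within $2+o(1)$ of the optimum, and a uniformly better factor is NP-hard to achieve. The corresponding factor for domination alone, and for edge-connectivity, tends to 1. In this sense, the worst-case price of vertex-connectivity is exactly 2.

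Several questions remain open.

- **The threshold without repetition**. Theorem 3 and Corollary 1 require $k\ge c\ln^2n$. The second logarithm comes only from the load bound $M$ in Lemma 5. Does $k\ge c\ln n$ suffice?
- **Dependence on the slack**. Can the factor $O(\varepsilon^{-3})$ in Theorem 3 be lowered to $O(\log(1/\varepsilon))$?
- **Very large $k$**. The worst-case ratio $\tau_k/\tau_k^*$ tends to 2 for $\log n\ll k\ll\sqrt n$, and to 1 for $k\gg n$. We have not determined it between these ranges.

## References

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45** 501–555.

Belgi, A., Z. Nutov. 2026. Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs. arXiv:2612.09940.

Boucheron, S., G. Lugosi, P. Massart. 2000. A sharp concentration inequality with applications. *Random Structures & Algorithms* **16** 277–292.

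Buchanan, A., J.S. Sung, S. Butenko, E.L. Pasiliao. 2015. An integer programming approach for fault-tolerant connected dominating sets. *INFORMS Journal on Computing* **27** 178–188.

Censor-Hillel, K., M. Ghaffari, G. Giakkoupis, B. Haeupler, F. Kuhn. 2017. Tight bounds on vertex connectivity under sampling. *ACM Transactions on Algorithms* **13** Article 19.

Censor-Hillel, K., M. Ghaffari, F. Kuhn. 2014. A new perspective on vertex connectivity. *Proceedings of SODA 2014*. arXiv:1304.4553.

Christoph, M., Z. Hunter, B. Sudakov. 2026. Thinning and sprinkling: from robust sampling to almost Hamiltonicity. arXiv:2609.30165.

Ene, A., N. Korula, A. Vakilian. 2013. Connected domatic packings in node-capacitated graphs. arXiv:1305.4308.

Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* **45** 634–652.

Fukunaga, T. 2018. Approximation algorithms for highly connected multi-dominating sets in unit disk graphs. *Algorithmica* **80** 3270–3292.

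Guha, S., S. Khuller. 1998. Approximation algorithms for connected dominating sets. *Algorithmica* **20** 374–387.

Hershkowitz, D.E., N. Klein, R. Zenklusen. 2024. Ghost value augmentation for $k$-edge-connectivity. *Proceedings of STOC 2024*. arXiv:2311.09941.

Karger, D.R. 1999. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research* **24** 383–413.

Lund, C., M. Yannakakis. 1994. On the hardness of approximating minimization problems. *Journal of the ACM* **41** 960–981.

Mader, W. 1972. Ecken vom Grad $n$ in minimalen $n$-fach zusammenhängenden Graphen. *Archiv der Mathematik* **23** 219–224.

Nutov, Z. 2019. Approximating $k$-connected $m$-dominating sets. arXiv:1902.03548.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27** 763–803.

Schrijver, A. 2000. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B* **80** 346–355.

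Zhang, Z., J. Zhou, S. Tang, X. Huang, D.Z. Du. 2018. Computing minimum $k$-connected $m$-fold dominating set in general graphs. *INFORMS Journal on Computing* **30** 217–224.
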